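# Adaptation by search under parameter drift: sharp power-law exponents of bursting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-dominating adaptive control in which the estimate of $d$ nonlinear parameters advances along a prescribed curve whenever the model mismatch leaves a dead zone. A small change of the parameter may then set off a long transient, or burst. We determine how light the bursts can be made by the choice of the curve. The setting is a uniformly identifiable Lipschitz parametrization on a cube, with exact measurements, in the limit where each transient ends before the next change. If the parameter performs a reversible diffusive random walk, then for every curve the truncated means of the burst size are at least of the order of those of a power law with tail exponent $2/(d+2)$, up to a cutoff set by the domain. One explicit random curve attains this bound at all scales, within a logarithmic factor, without knowledge of the walk. For the worst drift of bounded rate the corresponding exponent is $1/(d+1)$.

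**Keywords:** adaptive systems, nonlinear parametrization, search curves, parameter drift, bursting, power laws

## 1. Introduction

Adaptive control of plants that are nonlinear in their unknown parameters usually rests on one of two devices. The nonlinearity is either overpowered by additional feedback (Lin and Qian, 2002) or required to have special structure, such as monotonicity (Tyukin et al., 2005; Ortega et al., 2019).

When neither is acceptable, one can search. The estimate moves along a curve that comes close to every admissible value, and it stops once the error is small. This idea underlies universal stabilizers (Mårtensson, 1985; Pomet, 1992; Ilchmann, 1997). Tyukin and van Leeuwen (2004) used it for non-dominating control with general smooth bounded parametrizations. It later grew into a theory of unstable attracting sets and of adaptive observers (Tyukin et al., 2008, 2013).

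For convergence with a constant parameter, any sufficiently dense curve will do. Real parameters, such as tire-road friction, drift, and then the curve matters. A search that has found the parameter loses it when the parameter slips slightly backwards, and it may cross the whole domain before finding it again. Unlike classical bursting (Anderson, 1985), this happens under full excitation.

Tyukin and van Leeuwen left open how to fit the curve to the statistics of a quasi-stationary parameter, and what on-line tuning of the curve could achieve. They also motivated unstable adaptation by self-organized criticality, whose signature is a power-law distribution of responses to small stimuli (Bak et al., 1987). We show that the two themes are connected: the best that the design of the curve can achieve is a power law, and its exponent can be computed.

We first identify the bursts of the closed loop with the gaps between rest points on the curve. We then prove lower bounds for all curves, under diffusive drift and under worst-case drift. Finally we construct curves that meet these bounds at all scales, within logarithmic factors. It follows that under diffusive drift the $p$-th moment of the large bursts can be kept bounded as the dead zone shrinks if and only if $p<2/(d+2)$.

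We use the following notation. The Euclidean norm is $\|\cdot\|$, and $\mathcal U_r(y)$ is the closed ball of radius $r$ about $y$. We write $z_+=\max(z,0)$, and $\mathbf 1\{\cdot\}$ for an indicator. The parameter domain is $\Omega=[0,1]^d$, $d\ge1$. The folding map $F:\mathbb R^d\to\Omega$ replaces each coordinate by its distance to the nearest even integer. The group generated by reflections in the faces of $\Omega$ is $\mathcal G$, so that $\|F(y)-\theta\|=\min_{g\in\mathcal G}\|y-g\theta\|$ for $\theta\in\Omega$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and on the constant $\kappa\ge1$ in the assumptions below.

Section 2 sets up the problem, Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in the Appendix.

## 2. Problem Formulation and Preliminaries

Certainty-equivalence control of a goal function $\psi$ leads to the error model

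$$
\dot\psi=e-\varphi(\psi),\qquad e=f(x,\theta)-f(x,\hat\theta). \tag{1}
$$

Here $\varphi$ defines the target dynamics, $\theta\in\Omega$ is unknown, the measured signal $x(t)$ stays in a compact set $X$, and $f$ is continuous. Let

$$
\rho(\theta,\theta')=\max_{x\in X}|f(x,\theta)-f(x,\theta')|.
$$

**Assumption 1.** For all $\theta,\theta'\in\Omega$,
$$
\kappa^{-1}\|\theta-\theta'\|\le\rho(\theta,\theta')\le\kappa\|\theta-\theta'\|.
$$

Fix a dead zone $\delta>0$, and call $\hat\theta$ *adequate* for $\theta$ if $\rho(\hat\theta,\theta)\le\delta$. An adequate estimate is within $\kappa\delta$ of $\theta$, and every estimate within $\delta/\kappa$ of $\theta$ is adequate.

**Definition 1.** A *search curve* is a 1-Lipschitz map $\eta:[0,\infty)\to\Omega$ such that, for every $\theta\in\Omega$, the point $\eta(s)$ is adequate for $\theta$ at arbitrarily large $s$. The curve may be random, provided it is independent of the parameter.

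The adaptation algorithm is

$$
\hat\theta=\eta(s),\qquad \dot s=\gamma\,(e^2-\delta^2)_+,\qquad s(0)=0,\quad \gamma>0. \tag{2}
$$

This is an idealized form of the algorithm of Tyukin and van Leeuwen (2004). The mismatch $e=\dot\psi+\varphi(\psi)$ is taken to be known exactly, and the dead zone is continuous. The curve need not be periodic. It may be generated, for instance, by a quasi-periodic or chaotic system of any dimension.

Let the parameter be quasi-stationary: $\theta(t)=\theta_k$ on $[t_k,t_{k+1})$, with $t_0=0$. Put $s_{-1}=0$ and define the *rest points*

$$
s_k=\min\{s\ge s_{k-1}:\ \eta(s)\text{ is adequate for }\theta_k\}. \tag{3}
$$

**Definition 2.** The *size* and *amplitude* of the $k$-th burst are

$$
S_k=\frac{s_k-s_{k-1}}{\delta},\qquad 
A_k=\frac1\delta\max_{s_{k-1}\le s\le s_k}\|\eta(s)-\theta_k\|.
$$

They measure the energy of the transient and the peak parameter error.

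**Proposition 1.** *Let Assumption 1 hold, and fix $\eta$ and $\theta_0,\dots,\theta_N$. Suppose that $x(t)$ is uniformly continuous, and that for every $\varepsilon>0$ there is $T$ such that $x(t)$ comes within $\varepsilon$ of every point of $X$ on every interval of length $T$. Suppose both properties hold uniformly in the instants $t_k$. Then, as $\min_k(t_{k+1}-t_k)\to\infty$, the solutions of (1), (2) satisfy*

$$
\int_{t_k}^{t_{k+1}}(e^2-\delta^2)_+\,dt\to\frac{\delta S_k}{\gamma},\qquad
\sup_{t_k\le t<t_{k+1}}\|\hat\theta(t)-\theta_k\|\to\delta A_k\qquad(k\le N).
$$

From now on we work with the limiting quantities $S_k$ and $A_k$. They do not depend on $\gamma$. Let $0<a\le\delta$ bound one step of the parameter. Our estimates are uniform in $a$, so the steps may be arbitrarily small compared with the dead zone.

**Definition 3.** The class $\mathcal D_1$ consists of all sequences in $\Omega$, random or not, with $\|\theta_{k+1}-\theta_k\|\le a$. The class $\mathcal D_2\subset\mathcal D_1$ consists of the sequences without a fast trend: for each coordinate $i$,

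$$
\big|\mathbb E[\theta^i_{k+1}-\theta^i_k\mid\theta_0,\dots,\theta_k]\big|\le\kappa a^2
\quad\text{whenever } a<\theta_k^i<1-a. \tag{4}
$$

A sequence in $\mathcal D_2$ is *diffusive* if it is a stationary reversible Markov chain whose law $\mu$ and kernel $P$ satisfy, for all $\theta\in\Omega$,

$$
\mu(\mathcal U_r(\theta))\le\kappa r^d\quad(r\ge a),\qquad
P^j(\theta,\cdot)\le\kappa\,(ja^2)^{-d/2}\mu\quad(1\le j\le a^{-2}). \tag{5}
$$

The second condition in (5) is the usual heat kernel bound. The basic example is the reflected walk $\theta_{k+1}=F(\theta_k+a\xi_k)$, with independent $\xi_k$ uniform on $[-d^{-1/2},d^{-1/2}]^d$ and $\mu$ the Lebesgue measure.

Let $w\in\{1,2\}$ be the index of the class. The natural time to drift across the dead zone is $(\delta/a)^w$ steps. We therefore measure a nonnegative function $g$ of the bursts by its *rate*

$$
\mathcal R(g)=\Big(\frac\delta a\Big)^{w}\frac1N\sum_{k=1}^N\mathbb E\,g(S_k,A_k). \tag{6}
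$$

For $a=\delta$ this is the mean value of $g$ per change. We also put

$$
\beta=\frac{w}{d+w},\qquad \ell_*=\delta^{-(d+w)}.
$$

A Lyapunov stable estimator answers every small change with a small transient. Algorithm (2) does not. Our question is how close it can come: how rare can large bursts be made, uniformly in $\delta$, by the choice of $\eta$?

## 3. Main Results

Throughout this section Assumption 1 holds, and

$$
0<a\le\delta\le\delta_0,\qquad N\ge C_0\,a^{-w},
$$

where $\delta_0>0$ and $C_0\ge1$ depend only on $d$ and $\kappa$. We begin with the limitations that apply to all curves.

**Theorem 1.** *Let the drift be diffusive and $w=2$. Then for every search curve:*

1) *$\mathcal R(\min(S,\ell))\ge c\,\ell^{1-\beta}$ for all $1\le\ell\le\ell_*$, and in particular $\mathcal R(S)\ge c\,\delta^{-d}$;*

2) *$\mathcal R(\mathbf 1\{A>r\})\ge c\,r^{-2}$ for all $1\le r\le c/\delta$.*

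**Theorem 2.** *Let $w=1$. For every search curve and every $N$ as above:*

1) *for each $1\le\ell\le\ell_*$, some deterministic drift in $\mathcal D_1$ gives $\mathcal R(\min(S,\ell))\ge c\,\ell^{1-\beta}$;*

2) *for each $1\le r\le c/\delta$, some deterministic drift in $\mathcal D_1$ gives $\mathcal R(\mathbf 1\{A>r\})\ge c\,r^{-1}$.*

*If the curve is random, these drifts depend only on its law.*

A variable with tail $\ell^{-\beta}$ has truncated means of order $\ell^{1-\beta}$. The first statements therefore exclude any tail bound $C\ell^{-\beta'}$ with $\beta'>\beta$ and $C$ independent of $\delta$. In Theorem 1 this is so even if the curve is designed with full knowledge of the law of the drift.

We now construct the curves that meet these bounds. Let $Z$ have density $h(z)$ proportional to $(1-\|z\|^2)_+^{d+2}$. Fix an integer $M\ge6$, depending only on $d$, such that

$$
8M^{d+2}\,\mathbb P(\|Z\|>1-5/M)\le\tfrac12. \tag{7}
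$$

This is possible because the probability is $O(M^{-d-3})$. Put $R_j=\kappa\delta M^j$, and let $J\ge1$ be the first index with $R_J\ge2\sqrt d$. For $1\le j\le J$ put

$$
\lambda_j=\min(j,\,J+1-j),\qquad
n_j=\text{the largest power of 2 not exceeding }\ \frac{M^{(d+w)(j-1)}}{\lambda_j^{2}}. \tag{8}
$$

Then $n_1=1$, and $n_j/n_{j-1}$ is a positive integer not exceeding $8M^{d+w}$.

A *petal of level $j$ with base $y\in\mathbb R^d$* is the following random loop.

1. Draw a new independent copy of $Z$, and go straight from $y$ to the *hub* $y'=y+R_jZ$.
2. If $j\ge2$, traverse $n_j/n_{j-1}$ independent petals of level $j-1$ with base $y'$.
3. Return straight to $y$.

The two straight segments are the *stems* of the petal. The curve $\eta_w$ is an infinite sequence of independent petals of level $J$ with base $0$, parametrized by arclength and folded into $\Omega$ by $F$. Each of these petals meets any given open subset of $\Omega$ with positive probability, so $\eta_w$ is almost surely a search curve. Its law depends only on $d,\kappa,\delta$ and $w$.

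Write $\Lambda(\ell)=\log^2\!\big(2+\min(\ell,\ell_*/\ell)\big)$.

**Theorem 3.** *Let $w\in\{1,2\}$ and $\eta=\eta_w$. Then for every drift in $\mathcal D_w$:*

1) *$\mathcal R(\min(S,\ell))\le C\,\ell^{1-\beta}\Lambda(\ell)$ for all $1\le\ell\le\ell_*$;*

2) *$\mathcal R(\mathbf 1\{A>r\})\le C\,r^{-w}\log^2r$ for all $r\ge4\kappa M$;*

3) *$\mathcal R(S)\le C\,\delta^{-d}$.*

The drift in Theorem 3 need not be stationary or Markov. Combining the theorems gives the optimal moments of the burst size. We use $g_p=\min(S,S^p)$, which equals $S^p$ for bursts of size at least one.

**Corollary 1.** *Let the drift be diffusive, $w=2$ and $0<p\le1$. Constants may also depend on $p$.*

1) *If $p\ne\beta$, the infimum of $\mathcal R(g_p)$ over all search curves lies between constant multiples of*
$$
\max\big(1,\ \delta^{\,w-(d+w)p}\big),
$$
*and $\eta_w$ attains this order. The same holds for $w=1$ if $\mathcal R(g_p)$ is first maximized over $\mathcal D_1$.*

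2) *If $p=\beta=2/(d+2)$, the infimum lies between $c\log(1/\delta)$ and $C\log^3(1/\delta)$.*

3) *For $\eta_2$ and $1\le\ell\le c\,\ell_*$,*
$$
c\,\ell^{-\beta}\Lambda(\ell)^{-2/d}\le\mathcal R(\mathbf 1\{S>\ell\})\le C\,\ell^{-\beta}\Lambda(\ell).
$$

To see what the construction gains, take a diffusive drift with $a=\delta$ and a periodic scan of length $C\delta^{1-d}$. No burst exceeds $C\delta^{-d}$, while by Theorem 1 the mean burst is at least $c\delta^{-d}$. A fixed fraction of all changes therefore sends the estimate around a fixed fraction of the entire scan. With $\eta_2$ the mean has the same order, but 99% of the changes cause bursts whose size and amplitude are bounded independently of $\delta$. The remaining bursts obey a power law, up to logarithms.

For diffusive drifts with given $\kappa$, fitting the curve to the distribution of the parameter can improve the moments with $p\neq\beta$ by constant factors only. The following remarks concern tuning on line.

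*Remark 1.* Statement 1) of Theorem 1 survives if the controller has $K$ curves and chooses among them freely. It is enough that the common coordinate $s_k$ is nondecreasing, is chosen causally, and makes one of the $K$ estimates adequate. In the proof of Lemma 2 one ball is replaced by $K$ balls, so the constants depend on $K$ but the exponent does not.

*Remark 2.* Heavy tails persist for any law of low order, even if it can reverse direction. Let $\hat\theta=\eta(z)$ with a fixed 1-Lipschitz map $\eta:\mathbb R^m\to\Omega$, $m<d/2$. Let adequate rest states $z_k$ be chosen causally, and put $S_k=\|z_k-z_{k-1}\|/\delta$. The set $\eta(\mathcal U_{\ell\delta}(z_k))$ is covered by $C\ell^m$ balls of radius $\delta$. For diffusive drift, (5) then shows that $\|z_{k+T}-z_k\|>\ell\delta$ with probability at least $1/2$ when $T=\lceil C(\delta/a)^2\ell^{2m/d}\rceil$. Summing over blocks of length $T$ gives $\mathcal R(\min(S,\ell))\ge c\,\ell^{1-2m/d}$ for $1\le\ell\le c\,\delta^{-d/m}$. We do not claim that this exponent is sharp.

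## 4. Conclusion

For uniformly identifiable parametrizations in the quasi-stationary limit, we have found the best tail exponents that adaptation along a search curve can achieve. Under diffusive drift they are $2/(d+2)$ for the energy of a burst and $2$ for its amplitude. Under the worst drift of bounded rate they are $1/(d+1)$ and $1$. In each case one explicit random curve attains both exponents and has mean energy of optimal order.

The closest mathematical results come from outside control. In bounding the overhang of a stack of blocks, Paterson et al. (2009) showed that order $n^3$ local splitting moves are needed to carry a fixed fraction of a unit mass to distance $n$ on the line. Florescu, Peres and Rácz (2018) obtained the order $n^{d+2}$ on $\mathbb Z^d$. Lemmas 1 and 2 below are a version of their lower bound for stopping times and dead zones. The use of a quadratic energy and of an initial smoothing period comes from these papers.

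Those works concern one scale and one known random walk. Theorem 3 requires a single visiting order that is efficient at every scale and for every drift in a class. A hierarchical construction that loses a constant factor per level would spoil the exponent. Lemma 3 shows that for random petals the losses add instead of multiplying.

Nested random displacements are a familiar way to generate fractal clusters (Soneira and Peebles, 1978). The scaling for $w=1$ parallels cache-oblivious traversals of space-time (Frigo and Strumpen, 2005). Power laws in adaptive control have also been derived from a different mechanism, the noisy balancing of an unstable plant (Patzelt and Pawelzik, 2011).

We have not determined the exact logarithmic corrections. Measurement noise, and the distribution of bursts when successive transients overlap, also remain open.

## 5. Appendix

### Proof of Proposition 1

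It suffices to show that $s(t_{k+1})\to s_k$ for each $k$. On $[t_k,t_{k+1})$ the right-hand side of (2) is Lipschitz in $s$ and vanishes at $s=s_k$. By uniqueness and induction, $s(t_{k+1})\le s_k$.

Suppose that $s(t_k)\to s_{k-1}$. If $s_k=s_{k-1}$ there is nothing more to prove. Otherwise, for each small $\varepsilon>0$ there is $b>0$ such that $\rho(\eta(s),\theta_k)\ge\delta+3b$ on $[(s_{k-1}-\varepsilon)_+,\,s_k-\varepsilon]$.

Consider a time window of sufficiently large fixed length that begins with $s$ in this interval. Either $s$ advances by $b/\kappa$ during the window, or the assumptions on $x(t)$ give $|e|\ge\delta+b$ on a subinterval of fixed length. In both cases $s$ advances by a fixed amount. Hence it passes $s_k-\varepsilon$ in bounded time. ∎

### Proof of Theorem 1

By independence we may fix the curve. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, and put $L=I-P$ and $\mathcal E(u)=\langle u,Lu\rangle$. By reversibility $L$ is self-adjoint and nonnegative. We need two lemmas.

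**Lemma 1.** *Start the chain from a density $\nu_0\le B$ with respect to $\mu$. Let $0=\tau_0\le\dots\le\tau_m$ be bounded stopping times of a filtration for which the chain is Markov. Let $u_j$ be the density of the measure $\mathbb E\sum_{\tau_{j-1}\le i<\tau_j}\mathbf 1\{\theta_i\in\cdot\}$. Then*

$$
\sum_{j=1}^m\mathcal E(u_j)\le2B\,\mathbb E\tau_m .
$$

*Proof.* Let $\nu_j$ be the density of $\theta_{\tau_j}$. All the densities are bounded, because the stopping times are. For bounded $g$, optional stopping gives $\langle\nu_j-\nu_{j-1},g\rangle=-\langle u_j,Lg\rangle$. Hence $Lu_j=\nu_{j-1}-\nu_j$.

With $U_j=u_1+\dots+u_j$ and $U_0=0$ we get $\nu_j=\nu_0-LU_j$. Since $u_j,\nu_j\ge0$,

$$
\begin{aligned}
\mathcal E(u_j)&\le\langle u_j,\nu_{j-1}+\nu_j\rangle\\
&=2\langle u_j,\nu_0\rangle-\langle U_j-U_{j-1},L(U_j+U_{j-1})\rangle\\
&=2\langle u_j,\nu_0\rangle-\mathcal E(U_j)+\mathcal E(U_{j-1}).
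\end{aligned}
$$

Sum over $j$, and use $\mathcal E(U_m)\ge0$ and $\langle U_m,1\rangle=\mathbb E\tau_m$. ∎

**Lemma 2.** *Let $1\le\ell\le\ell_*$, and let $\tau$ be the first $i$ with $s_{k+i}>s_k+\ell\delta$. Then*

$$
\mathbb E[\tau\mid\theta_0,\dots,\theta_k]\le C(\delta/a)^2\ell^\beta .
$$

*Proof.* Condition on $\theta_0,\dots,\theta_k$. Put $T=\lfloor(\delta/a)^2\ell^\beta\rfloor$, so that $1\le T\le a^{-2}$. By (5), the density of $\theta_{k+T}$ is at most $B=C\delta^{-d}\ell^{-\beta d/2}$.

For $1\le j\le m=\lceil\ell\rceil$, let $\tau_j$ be the first $i\ge0$ with $s_{k+T+i}>s_k+j\delta$, truncated at an integer $H$. Apply Lemma 1 to the chain started at index $k+T$. The function $u_j$ vanishes outside $\mathcal U_{(\kappa+1)\delta}(\eta(s_k+j\delta))$, a set of measure at most $C\delta^d$. Hence

$$
\langle u_j,u_j\rangle\ge c\,\delta^{-d}\langle u_j,1\rangle^2 .
$$

Take $q=\lceil C_1(\delta/a)^2\rceil$ with $C_1$ large. Then $q\le a^{-2}$ if $\delta_0$ is small. Since $1-z^q\le q(1-z)$ on $[-1,1]$, the spectral theorem and (5) give

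$$
q\,\mathcal E(u_j)\ge\langle u_j,(I-P^q)u_j\rangle
\ge\big(c\,\delta^{-d}-\kappa(qa^2)^{-d/2}\big)\langle u_j,1\rangle^2
\ge\tfrac c2\,\delta^{-d}\langle u_j,1\rangle^2 .
$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$
(\mathbb E\tau_m)^2\le m\sum_j\langle u_j,1\rangle^2\le C\,m\,q\,\delta^dB\;\mathbb E\tau_m .
$$

Thus $\mathbb E\tau_m\le C(\delta/a)^2\ell^{1-\beta d/2}$, and $1-\beta d/2=\beta$. Let $H\to\infty$ and note that then $\tau\le T+\tau_m$. ∎

*Statement 1).* By Lemma 2 and Markov's inequality there is an integer $T_1\le C(\delta/a)^2\ell^\beta$ such that, for every $k$, we have $s_{k+T_1}-s_k>\ell\delta$ with probability at least $1/2$. On that event

$$
\sum_{i=k+1}^{k+T_1}\min(S_i,\ell)\ge\ell .
$$

For $C_0$ large we have $N\ge T_1$, so $\{1,\dots,N\}$ contains at least $N/(2T_1)$ disjoint blocks of length $T_1$. Substituting in (6) proves the bound. Taking $\ell=\ell_*$ gives $\mathcal R(S)\ge c\delta^{-d}$.

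*Statement 2).* Put $D=(r+\kappa)\delta$. The restrictions on $r$ and $\delta$ make $D$ as small as we need. Given $\theta_0,\dots,\theta_k$, let $s^*$ be the first $s>s_k$ with $\|\eta(s)-\theta_k\|=2D$. It exists by Definition 1. Put

$$
v=\frac{\eta(s^*)-\theta_k}{2D},\qquad Y_i=v^{T}(\theta_i-\theta_k),
$$

and let $\tau$ be the first $i>k$ with $\|\theta_i-\theta_k\|>3D$.

If $\tau<\infty$, no point of $\eta([s_k,s^*])$ is adequate for $\theta_\tau$. Some burst $i\in(k,\tau]$ therefore passes through $s^*$. If $A_i\le r$, then $\|\theta_i-\eta(s^*)\|\le D$, and so $Y_i\ge D$. Thus

$$
\tau<\infty\ \text{ and }\ \max_{k\le i\le\tau}Y_i<D
\quad\Longrightarrow\quad A_i>r\ \text{ for some } i\in(k,\tau]. \tag{9}
$$

By (5), the $4D$-neighborhood of the boundary of $\Omega$ has measure at most $CD\le1/2$. Suppose $\theta_k$ is outside it. Take $T=\lceil C_2D^2/a^2\rceil$ with $C_2$ large. For small $D$ we have $T\le a^{-2}$, and (5) gives $\mathbb P(\tau>k+T)\le1/20$.

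Let $\sigma$ be the minimum of $\tau$, $k+T$ and the first $i\ge k$ with $Y_i\ge D$. Condition (4) applies to every coordinate before $\sigma$, so

$$
\mathbb EY_\sigma\le\sqrt d\,\kappa a^2T\le CD^2\le D/4 .
$$

Since $Y_\sigma\ge-4D$, it follows that $\mathbb P(Y_\sigma\ge D)\le17/20$. With conditional probability at least $1/10$, therefore, the hypothesis of (9) holds with $\tau\le k+T$.

Each block of $T\le Cr^2(\delta/a)^2$ indices thus contains a burst of amplitude greater than $r$ with probability at least $1/20$. Summing over blocks completes the proof. ∎

### Proof of Theorem 2

We give random drifts for which the bounds hold for each fixed curve. Averaging over the curve and selecting a realization of the drift then proves the theorem.

*Statement 1).* Put $m=\lceil(2\ell)^{1/(d+1)}\rceil$. We may assume $5\kappa\delta m\le1$. This covers $\ell\le c\,\ell_*$, and the remaining values follow by monotonicity in $\ell$.

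The drift starts at the origin and proceeds in rounds. In each round it travels to an independent uniform point $y$ of the grid $5\kappa\delta\{0,\dots,m-1\}^d$. It then makes $m$ return trips between $y$ and $y+3\kappa\delta e_1$, where $e_1$ is the first coordinate vector. All rounds can be given the same duration, at most $Cm\delta/a$.

On each outward trip the search starts within $\kappa\delta$ of $y$ and advances by at least $\delta$. During the round, $\eta(s)$ therefore lies in $\mathcal U_{2\kappa\delta}(y)$ for a set of $s$ of measure at least $m\delta$. These balls are disjoint for different grid points.

Consequently, the arc of length $\ell\delta$ that begins at the start of the round can accommodate the round for at most $\ell/m\le m^d/2$ choices of $y$. With probability at least $1/2$ the round contributes at least $\ell$ to $\sum\min(S_k,\ell)$. Hence

$$
\mathcal R(\min(S,\ell))\ge c\,\ell/m\ge c\,\ell^{1-\beta}.
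$$

*Statement 2).* Let $D=(r+\kappa)\delta$. In each round the parameter moves from the center of $\Omega$ by $\pm4De_1$, with an independent fair sign, and returns. This takes at most $Cr\delta/a$ steps. For at least one sign, $Y_i\le0$ throughout the round. By (9), the round contains a burst with $A>r$ with probability at least $1/2$. ∎

### Proof of Theorem 3

We first replace $N$ by a random horizon. Let $\zeta$ be independent of the curve and the drift, with $\mathbb P(\zeta>k)=(1-\frac1{2N})^k$. Then $\mathbb E\zeta=2N$ and $\mathbb P(\zeta>N)\ge1/2$. For $g\ge0$ it follows that

$$
\mathcal R(g)\le\frac2N\Big(\frac\delta a\Big)^w\,\mathbb E\sum_{1\le k<\zeta}g(S_k,A_k). \tag{10}
$$

Call the indices $k<\zeta$ *live*. Put $\vartheta_k=\theta_k$ for live $k$ and $\vartheta_k=\dagger$ otherwise, and let all functions vanish at $\dagger$. Let $\mathcal F_k$ be generated by $\vartheta_0,\dots,\vartheta_k$ and all the copies of $Z$.

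An *arc* is an interval $(s',s'']$ of the coordinate $s$. Arcs that begin at $0$ include $0$. For an arc put

$$
\alpha=\min\big(\zeta,\ \inf\{k:s_k>s'\}\big),\qquad
\omega=\min\big(\zeta,\ \inf\{k:s_k>s''\}\big),
$$

with $\alpha=0$ if $s'=0$. These are stopping times of $(\mathcal F_k)$. The *target* of the arc is $\vartheta_\alpha$, the value being sought when the search enters it. Its *load* $V=\omega-\alpha$ is the number of live indices that rest on it. The loads of disjoint arcs sum to at most $\zeta$.

For a petal, let $\mathcal H$ be generated by $(\vartheta_0,\dots,\vartheta_\alpha)$ and the copies of $Z$ drawn before the petal begins. The time $\alpha$ depends on the curve only through its part before the petal. The copies of $Z$ used in the petal are therefore independent of $\mathcal H$.

Next we define test functions. Let $p_0$ be the density of $(\delta/\kappa)Z$, and let $p_j$ be the convolution of $p_{j-1}$ with the density of $R_jZ$. Put

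$$
\Phi_j^y(\theta)=\sum_{g\in\mathcal G}p_j(g\theta-y).
$$

Then

$$
\mathbb E\,\Phi_{j-1}^{\,y+R_jZ}(\theta)=\Phi_j^y(\theta). \tag{11}
$$

The function $p_j$ is $C^2$ and is supported in $\mathcal U_{2R_j}(0)$, where $R_j\le R_J\le C$. The sum thus has boundedly many nonzero terms, and

$$
\|\nabla^i\Phi_j^y\|\le CR_j^{-d-i},\qquad i=0,1,2 .
$$

We claim that for live $k$

$$
\big|\mathbb E[\Phi_j^y(\vartheta_{k+1})\mid\mathcal F_k]-\Phi_j^y(\vartheta_k)\big|\le K_j:=C\,a^wR_j^{-d-w}. \tag{12}
$$

Reaching the horizon contributes at most $CR_j^{-d}/N$, which is acceptable because $N\ge a^{-w}$. For $w=1$ the rest follows from the gradient bound.

For $w=2$ use Taylor's formula, whose remainder is at most $Ca^2R_j^{-d-2}$. If $a<\theta_k^i<1-a$, the $i$-th linear term has mean at most $Ca^2R_j^{-d-1}$ in absolute value, by (4). Otherwise $\theta_k$ is within $a$ of a face on which $\partial_i\Phi_j^y=0$, by $\mathcal G$-invariance. The linear term is then at most $Ca^2R_j^{-d-2}$. This proves (12).

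By optional stopping, for every stopping time $\sigma$ with $\alpha\le\sigma\le\omega$ and every $\mathcal F_0$-measurable $y$,

$$
\mathbb E[\Phi_j^y(\vartheta_\sigma)\mid\mathcal F_\alpha]\ge\Phi_j^y(\vartheta_\alpha)-K_j\,\mathbb E[V\mid\mathcal F_\alpha]. \tag{13}
$$

The main step is a lower bound on the load of a petal.

**Lemma 3.** *A petal of level $j$ with base $y$ and target $\vartheta$ satisfies*

$$
\mathbb E[V\mid\mathcal H]\ge c\,a^{-w}R_j^{d+w}\lambda_j^{-2}\,\Phi_j^y(\vartheta).
$$

*Proof.* Define

$$
W_1=K_0,\qquad W_j=\frac{n_{j-1}}{n_j}W_{j-1}+K_{j-1}. \tag{14}
$$

We show by induction that $\mathbb E[V\mid\mathcal H]\ge\Phi_j^y(\vartheta)/W_j$. Let $y'$ be the hub, and put $\bar V=\mathbb E[V\mid\mathcal H,y']$. Both $\mathcal H$ and $y'$ are measurable with respect to $\mathcal F_\alpha$, so (13) may be averaged under this conditioning. By (11), it suffices to prove

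$$
W_j\bar V\ge\Phi_{j-1}^{y'}(\vartheta). \tag{15}
$$

Let $j=1$, and let $\vartheta_\sigma$ be the target of the return stem. If it is live, the search for it passed $F(y')$ without stopping. Then $\|F(y')-\vartheta_\sigma\|>\delta/\kappa$. In every case, therefore, $\Phi_0^{y'}(\vartheta_\sigma)=0$, and (13) gives (15).

Let $j\ge2$. The petal contains $n_j/n_{j-1}$ petals of level $j-1$, all with base $y'$. By (13), the conditional mean of $\Phi_{j-1}^{y'}$ at the target of each of them is at least $\Phi_{j-1}^{y'}(\vartheta)-K_{j-1}\bar V$. Applying the induction hypothesis to each and adding their loads, we obtain

$$
\bar V\ge\frac{n_j}{n_{j-1}W_{j-1}}\Big(\Phi_{j-1}^{y'}(\vartheta)-K_{j-1}\bar V\Big).
$$

By (14) this is (15).

Finally, (14), (8) and (12) give

$$
n_jW_j=\sum_{l=1}^jn_lK_{l-1}\le Ca^wR_0^{-d-w}\sum_{l=1}^J\lambda_l^{-2}\le Ca^wR_0^{-d-w}.
$$

Since $n_j\ge c\,(R_j/R_0)^{d+w}\lambda_j^{-2}$, we get $W_j\le Ca^w\lambda_j^2R_j^{-d-w}$. ∎

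We now count the petals on which the search can stop. The *territory* of a petal of level $j$ is the union of the segment $[y,y']$ and the ball of radius $R_1+\dots+R_{j-1}$ about $y'$. It contains the petal and the territories of all its sub-petals. Call the petal *exposed* if its target is live and lies within $R_0=\kappa\delta$ of the folded territory.

A petal that is not exposed has zero load. Its sub-petals then have the same target, so none of them is exposed.

**Lemma 4.** *The expected number $Q_j$ of exposed petals of level $j$ satisfies*

$$
Q_j\le CN(a/R_j)^w\lambda_j^2 .
$$

*For $j=J$ the same bound holds for the expected number of petals with a live target.*

*Proof.* We have $R_0+\dots+R_{j-1}\le2R_j/M$, so $p_{j-1}$ is supported in $\mathcal U_{2R_j/M}(0)$. The density $h$ is bounded below on $\mathcal U_{1-1/M}(0)$. Therefore $\Phi_j^y(\vartheta)\ge cR_j^{-d}$ whenever $\vartheta$ is live and

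$$
\min_{g\in\mathcal G}\|g\vartheta-y\|\le(1-3/M)R_j. \tag{16}
$$

Event (16) belongs to $\mathcal H$. On it, Lemma 3 gives $\mathbb E[V\mid\mathcal H]\ge c(R_j/a)^w\lambda_j^{-2}$. The total expected load of all petals of level $j$ is at most $2N$. Hence the expected number of them that satisfy (16) is at most

$$
CN(a/R_j)^w\lambda_j^2 .
$$

At level $J$ every live target satisfies (16), because $y=0$ and $\|\vartheta\|\le\sqrt d\le R_J/2$. This proves both claims for $j=J$.

Let $j<J$. Call a petal *outlying* if its own copy of $Z$ has $\|Z\|>1-5/M$. An exposed petal that is not outlying satisfies (16). An exposed outlying petal has an exposed parent. Whether the parent is exposed is independent of the copies of $Z$ drawn by its children. By (7), an exposed parent therefore has on average at most $1/2$ outlying children. Thus

$$
Q_j\le CN(a/R_j)^w\lambda_j^2+\tfrac12Q_{j+1}.
$$

The ratio of consecutive terms of the sequence $R_j^{-w}\lambda_j^2$ is at most $4/M\le2/3$. Iterating the last inequality proves the lemma. ∎

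Fix a level $j$. The curve consists of petals of level $j$ and stems of petals of higher levels. Each stem has length at most $C$, so it folds into at most $C$ straight segments. Call these segments and the petals of level $j$ *pieces*.

A piece with positive load is either an exposed petal or part of a stem of one. By Lemma 4, the expected number of such pieces is at most

$$
C\sum_{l\ge j}Q_l\le CN(a/\delta)^wM^{-wj}\lambda_j^2 . \tag{17}
$$

Call a burst with $1\le k<\zeta$ *internal* if $s_{k-1}$ and $s_k$ belong to the same piece. At most one other burst starts in each piece, and only if that piece has positive load. So (17) also bounds the expected number of bursts that are not internal.

A petal of level $j$ contains $n_j/n_l$ petals of level $l$. Since $d+w\ge2$, its length is at most

$$
2n_j\sum_{l\le j}\frac{R_l}{n_l}\le C\delta n_j\sum_{l\ge1}l^2M^{-(d+w-1)l}\le C\delta M^{(d+w)j}. \tag{18}
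$$

*Statement 1).* Given $\ell\in[1,\ell_*]$, choose $j\in\{1,\dots,J\}$ with $c\ell\le M^{(d+w)j}\le C\ell$. Since $M^{(d+w)J}$ is comparable to $\ell_*$, this is possible, and $\lambda_j^2\le C\Lambda(\ell)$.

A burst that is not internal contributes at most $\ell$ to $\sum\min(S_k,\ell)$. By (18), the internal bursts of one petal contribute at most $C\ell$ in total. By (17), these two kinds contribute in expectation at most

$$
CN(a/\delta)^w\,\ell^{1-\beta}\Lambda(\ell).
$$

It remains to treat the internal bursts of straight segments. For $w=2$ we bound their total size by the lengths of the stems, which gives

$$
\sum_{l>j}\frac{2R_l}{\delta}\,Q_l\le CN(a/\delta)^2\sum_{l\ge1}l^2M^{-l}\le CN(a/\delta)^2 .
$$

For $w=1$, consider a straight segment with positive load $V$. Its first and last live rest points are at most $2\kappa\delta+aV$ apart. The expected total size is therefore at most

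$$
C\sum_{l>j}Q_l+2Na/\delta\le CNa/\delta .
$$

Adding the contributions and applying (10) proves statement 1).

*Statement 2).* An internal burst of a petal of level $j$ has amplitude at most $4\kappa M^j$, because the petal has diameter at most $3R_j$. An internal burst of a straight segment has amplitude at most $\kappa+1$, because both its endpoints lie within $\kappa\delta+a$ of $\theta_k$.

If $r\ge4\kappa M^J$, then $r\delta>\sqrt d$ and no burst has $A>r$. Otherwise choose $j\ge1$ with $4\kappa M^j\le r<4\kappa M^{j+1}$. No burst with $A>r$ is internal, so (17) and (10) give

$$
\mathcal R(\mathbf 1\{A>r\})\le CM^{-wj}j^2\le Cr^{-w}\log^2r .
$$

*Statement 3).* The last live rest point is at most the total length of the petals of level $J$ that have a live target. By Lemma 4 and (18),

$$
\mathbb E\sum_{1\le k<\zeta}S_k\le CNa^w\delta^{-d-w}.
$$

Now (10) gives $\mathcal R(S)\le C\delta^{-d}$. ∎

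### Proof of Corollary 1

For $\ell\ge1$ we have $g_p\ge\ell^{p-1}\min(S,\ell)$. Theorems 1 and 2 with $\ell=1$ and $\ell=\ell_*$ give the lower bounds in statement 1), since $\ell_*^{p-\beta}=\delta^{w-(d+w)p}$. The upper bound for $p=1$ is statement 3) of Theorem 3.

For $0<p<1$, direct integration gives

$$
g_p\le\int_1^\infty\min(S,\ell)\,\ell^{p-2}\,d\ell\le\frac{g_p}{p(1-p)}. \tag{19}
$$

Apply statement 1) of Theorem 3 for $\ell\le\ell_*$ and statement 3) for $\ell>\ell_*$. For the curve $\eta_w$ this yields

$$
\mathcal R(g_p)\le C\int_1^{\ell_*}\ell^{\,p-\beta-1}\Lambda(\ell)\,d\ell+C\ell_*^{\,p-\beta}.
$$

The right-hand side is at most $C$ for $p<\beta$, at most $C\ell_*^{p-\beta}$ for $p>\beta$, and at most $C\log^3\ell_*$ for $p=\beta$. For $p=\beta$ and diffusive drift, (19) and Theorem 1 give $\mathcal R(g_\beta)\ge c\log\ell_*$ for every curve. This proves statements 1) and 2).

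The upper bound in statement 3) follows from $\ell\,\mathbf 1\{S>\ell\}\le\min(S,\ell)$. For the lower bound put $\ell'=C_3\,\ell\,\Lambda(\ell)^{1/(1-\beta)}$ with $C_3$ large. Then $\ell'\le\ell_*$ when $\ell\le c\,\ell_*$, and

$$
\min(S,\ell')\le\min(S,\ell)+\ell'\,\mathbf 1\{S>\ell\}.
$$

By Theorem 1 the rate of the left-hand side is at least $c(\ell')^{1-\beta}$. By Theorem 3 and the choice of $C_3$, the rate of the first term on the right is at most half of this. Hence

$$
\mathcal R(\mathbf 1\{S>\ell\})\ge c\,(\ell')^{-\beta}\ge c\,\ell^{-\beta}\Lambda(\ell)^{-2/d},
$$

because $\beta/(1-\beta)=2/d$. ∎
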